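# Entanglement transitions in quantum rare-event states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent quantum circuits generate stochastic processes with very little memory. A recent algorithm converts such a process into its rare-event state, the superposition of all length-$L$ trajectories of probability at most $2^{-uL}$. Here, we ask whether the rare events inherit the small memory of the process. We study a fixed, mixing, finite-dimensional source as $L$ grows. If the source is classical, or if $u$ lies in the positive-temperature range, then for almost every $u$ the state has entanglement $O(\log L)$ and can be sampled classically in polynomial time, given the model. For quantum sources, this can fail deeper in the tail. We prove that a single qubit under repeated unsharp measurement has a critical rate at which the entanglement jumps to order $\sqrt L$, and we find the exact coefficient. For every negative temperature, we also construct a source whose rare-event state obeys a volume law. In both phases, any sequential generator with memory of smaller order, classical or quantum, has total variation error tending to one.

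## I. Introduction

Simulating the unlikely futures of a system costs both time and memory. Quantum models can reduce the memory needed for its ordinary behavior [3], and some finite quantum models have no finite classical equivalent [4]. Guo *et al.* [1] recently showed how to transform a quantum sample into a coherent state over all outcomes whose probability lies below a threshold. They proposed to combine this algorithm with recurrent quantum circuits, so that rare trajectories benefit from both kinds of savings. Gupta *et al.* [2] pursue the same goal for events specified in advance.

However, little is known about the state that the algorithm produces. A probability threshold is a condition on the entire trajectory, and amplitude amplification enforces it while holding every output symbol in coherent storage. For classical models whose next state is determined by the output, a reweighted model of the same size generates rare trajectories [5, 6]. This suggests that the rare events of a finite-memory process should themselves need little memory.

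Here, we show that this expectation is correct in a large regime and can fail badly outside it. For classical sources, and for quantum sources at positive temperature, logarithmic memory suffices. At negative temperature, a quantum trajectory can be rare because its future undoes its past. Conditioning on rarity then correlates the two so strongly that the rare-event state undergoes an entanglement transition. We solve this transition for a one-qubit source, and show that three memory qubits can already produce a volume law.

## II. Results

**Rare events of a finite-memory source.** A *source* applies the same quantum instrument to a $D$-dimensional memory at each step and emits the outcome. We assume that it is stationary and mixing, meaning that its average channel is primitive. It is *pure* if each symbol has one Kraus operator, as in a recurrent unitary circuit. It is *classical* if it is a hidden Markov model. Formal definitions are in Appendix A, and logarithms are in base two.

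Let $P(x)$ be the probability of a word $x$ of length $L$. Fix a *rate* $u>0$ and put $\Delta=2^{-uL}$. Following Ref. [1], let $\mathcal R=\{x:0<P(x)\le\Delta\}$, with mass $p_{\rm rare}>0$, and let $P_{\mathcal R}$ be $P$ conditioned on $\mathcal R$. The rare-event state is
$$
|P_{\mathcal R}\rangle=\sum_x\sqrt{P_{\mathcal R}(x)}\,|x\rangle .
$$
The relative weight of near-threshold words is $\zeta_\epsilon=P(\{x:\Delta<P(x)\le(1+\epsilon)\Delta\})/p_{\rm rare}$.

> **Problem: Memory cost of rare events**
>
> **Input:** A fixed source, a rate $u$, and a length $L$.
>
> **Goal:** Emit a sample of $P_{\mathcal R}$ symbol by symbol, without rereading earlier output.
>
> **Cost:** The memory carried between steps. Error is measured in total variation distance.

We also study the entanglement entropy $S(P_{\mathcal R})$ between the two halves of $|P_{\mathcal R}\rangle$. Before conditioning, both the memory and the entanglement are bounded independently of $L$ (Lemma S1).

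Rates are classified by the free energy $\phi(\beta)=\lim_L L^{-1}\log\sum_{x:P(x)>0}P(x)^\beta$. A rate has *inverse temperature* $\beta$ if $u=-\phi'(\beta)$. Typical words correspond to $\beta=1$, and rarer words to smaller $\beta$. We call $u<u_*:=-\phi'(0^+)$ the *positive-temperature range*.

**Logarithmic baseline.** We first identify when rare events are cheap.

**Result 1 (Logarithmic law).** *Fix a source and a rate $u$. Suppose that $u<u_*$ or that the source is classical. For large $L$ and $0<\epsilon<1/2$, a classical generator with $O(\log(L/\epsilon))$ bits of memory samples $P_{\mathcal R}$ with error at most $\zeta_\epsilon+3\epsilon$. It can be computed from the source in $\mathrm{poly}(L/\epsilon)$ arithmetic operations. For almost every such $u$, error $O(1/L)$ is achieved with $O(\log L)$ bits, and*
$$
S(P_{\mathcal R})=O(\log L).
$$

The constants and the degree of the polynomial depend on the source and on $u$. The cost in Ref. [1] is exponential in $L$, but that algorithm needs only a black-box sampler. Result 1 shows that knowing a fixed model removes the exponential cost in this regime, even when the model has infinitely many causal states. The proof is in Appendix C.

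**Transition in a monitored qubit.** At each step, leave a qubit idle with probability $1/2$. Otherwise, measure it unsharply in the $X$ or $Z$ basis, chosen at random. The Kraus operators are
$$
A_\circ=\frac{I}{\sqrt2},\qquad A_a=\sqrt{\frac9{328}}\,B_a,\qquad B_a=3|a\rangle\langle a|+\frac13|\bar a\rangle\langle\bar a| , \tag{1}
$$
where $a\in\{0,1,+,-\}$ and $|\bar a\rangle$ is orthogonal to $|a\rangle$. Each measurement has readout error $1/82$. No word is forbidden, and rare words exist for rates up to $u_{\max}=\log(328/9)\approx5.19$.

**Result 2 (Entanglement transition).** *The source (1) has a critical rate $u_c\in(4.6,5.1)$. For $u<u_c$, the conclusions of Result 1 hold. For $u_c<u<u_{\max}$,*
$$
S(P_{\mathcal R})=(1+o(1))\,(\log3)\sqrt{\frac{2fL}{\pi}},\qquad f=\frac{u-1}{u_{\max}-1}.
$$
*In this phase, every generator with $o(\sqrt L)$ qubits has error tending to one, while $O(\sqrt{L\log L})$ classical bits achieve error $O(1/L)$.*

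The mechanism is that opposite outcomes cancel, $B_{\bar a}B_a=I$, as in the undoing of a weak measurement [7]. A record can become rare by containing many measurements, or by containing measurements that contradict each other. Above $u_c$, all but $O(\log L)$ of its outcomes cancel. The first half then leaves about $\sqrt L$ unmatched outcomes, which the second half must reverse in order. Appendix E gives the proof and the equation for $u_c$.

**Volume law at any negative temperature.** The range in Result 1 cannot be extended uniformly over sources to any negative $\beta$.

**Result 3 (Volume law).** *For every $\beta<0$, there are a pure source on four symbols and an open interval of rates, containing a rate of inverse temperature $\beta$, on which*
$$
S(P_{\mathcal R})=(f/2+o(1))L
$$
*for an explicit $f=f(u)>1/2$. For any $\delta>0$, every generator with at most $(f/2-\delta)L$ qubits has error tending to one. For $\beta<-3/2$, the source needs only three memory qubits.*

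This source emits independent blocks, whose probabilities are suppressed by interference when the block is a palindrome. Conditioned on rarity, one palindrome occupies almost the whole trajectory (Appendix F).

## III. Discussion

A small model of a process need not give a small model of its rare events. The failure requires a nonclassical source, since Result 1 covers hidden Markov models at every rate. A quantum generator does not repair it. Nor does an error allowance $O(\zeta+\epsilon)$ as in Ref. [1], provided that the allowance stays bounded below one.

Our lower bounds concern generators that release each symbol as it is produced. They are consistent with Refs. [1, 2], whose algorithms keep all $L$ outputs available throughout. Result 3 shows that storage of this order is sometimes necessary.

Several questions remain open. We do not treat the critical point $u=u_c$. Our analysis of the qubit also uses that the matrices $B_a$ generate a discrete free group, so it does not cover very weak measurements or generic Kraus operators. Finally, we do not know the smallest memory that produces a volume law on an interval of rates.

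## IV. Methods

### A. Upper bounds

We track the memory state with interval arithmetic. Logarithmically many digits suffice unless a word is much less likely than the product of the probabilities of its pieces. At positive temperature, a Chernoff bound shows that such words are negligible. The main step is to prove that the same bound estimates $p_{\rm rare}$ within a polynomial factor. We do this by splicing a rare word into a non-rare one, one symbol at a time.

### B. Lower bounds

At inverse temperature $-t$, we compare $P_{\mathcal R}$ with the weights $P(x)^{-t}$. In our examples, these weights concentrate on words that cancel almost completely. The second half of such a word nearly determines a high-entropy function of the first half. This information must pass through the memory of any generator.

---

# Appendices

## Appendix A: Notation and definitions

We write $x_{i:j}=x_i\cdots x_{j-1}$. A random word of length $L$ has halves $V$ and $W$, with $|V|=\lfloor L/2\rfloor$. For a distribution $Q$, let $S(Q)$ be the entanglement entropy of $|Q\rangle=\sum_x\sqrt{Q(x)}|x\rangle$ across this cut. Shannon entropy is $H$. Constants $C$ may depend on the source and the rate, and may change between lines. Throughout, $L$ is large.

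**Definition S1 (Source).** A source on a finite alphabet $\mathcal X$ is a family of completely positive maps $(\mathcal E_a)_{a\in\mathcal X}$ on $D\times D$ matrices. Their sum $\mathcal E$ is trace preserving and primitive: $\mathcal E^n(\sigma)\to\operatorname{tr}(\sigma)\rho$ for some $\rho\succ0$. We put $\mathcal E_x=\mathcal E_{x_{L-1}}\cdots\mathcal E_{x_0}$ and $P(x)=\operatorname{tr}\mathcal E_x(\rho)$. The source is classical if $\mathcal E_a(\sigma)=\sum_{i,j}T^a_{ji}\sigma_{ii}|j\rangle\langle j|$ with $T^a_{ji}\ge0$.

By stationarity, deleting letters from either end of a word never lowers its probability. Let $\lambda$ be the least eigenvalue of $\rho$. Every $\sigma\succeq0$ satisfies $\sigma\preceq\operatorname{tr}(\sigma)\rho/\lambda$, so
$$
P(vw)\le P(v)P(w)/\lambda . \tag{A1}
$$

**Definition S2 (Generator).** A generator with $M$ qubits applies $L$ instruments in turn to a $2^M$-dimensional memory and outputs their outcomes. The instruments may depend on the step, on $L$, on $u$, and on the source. A classical generator is *unifilar* if its initial state is fixed and each next state is determined by the current state and the emitted letter.

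A deterministic automaton that computes a nonzero weight function $\hat P(x)\ge0$ yields a unifilar generator for the normalized weights, on the same states. One computes backwards the total weight of the completions of each state, and emits each letter in proportion to these totals.

**Definition S3 (Tame rate).** A rate is *tame* if, whenever $\mathcal R\ne\emptyset$, we have $p_{\rm rare}\ge2^{-CL}$ and the following holds. For every $0<\epsilon<1/2$, a unifilar generator with $(L/\epsilon)^{C}$ states has error at most $\zeta_\epsilon+3\epsilon$, and it can be computed in $(L/\epsilon)^{C}$ arithmetic operations, including rounding.

## Appendix B: Preliminaries on entanglement and memory

**Lemma S1 (Entropy bounds).**

(a) *We have $S(Q)\ge I(V:W)$. If $Q(w|v)$ depends on $v$ only through $\kappa(v)$, then $S(Q)\le H(\kappa(V))$.*

(b) *If a unifilar generator with $M$ bits samples $Q$ with error $\delta$, then $S(Q)\le M+1+2\delta L\log|\mathcal X|$.*

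(c) *For every source, $S(P)=O(1)$.*

*Proof.* (a) The reduced state of the second half is the mixture of the pure states $\sum_w\sqrt{Q(w|v)}|w\rangle$ with weights $Q(v)$. The first claim is Holevo's bound. The second holds because the entropy of a mixture of pure states is at most that of its weights.

(b) The generated distribution $\tilde Q$ gives a state of Schmidt rank at most $2^M$, and $\langle Q|\tilde Q\rangle\ge1-\delta$. Hence the squared Schmidt coefficients of $|Q\rangle$ beyond the first $2^M$ sum to at most $2\delta$.

(c) For a density matrix $\sigma$, let $|\varphi_\sigma\rangle=\sum_w\sqrt{\operatorname{tr}\mathcal E_w(\sigma)}|w\rangle$. Then $\|\varphi_\sigma-\varphi_{\sigma'}\|^2\le\|\sigma-\sigma'\|_1$. Move each conditional memory state to a $2^{-j}$-net of size at most $(3\cdot2^j)^{D^2}$. This shows that the squared Schmidt coefficients beyond that rank sum to at most $2^{-j}$, for every $j$. The entropy is therefore bounded. ∎

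The next lemma is a variant of the standard dimension bound for guessing from a quantum memory [15].

**Lemma S2 (Memory lower bound).** *Let $E$ be a set of words and $\kappa$ a function of the first half. Suppose that $Q(E,\ \kappa(V)=k)\le2^{-J}$ for every $k$. Suppose also that, for every $w$, the function $\kappa$ takes at most $2^{J'}$ values on $\{v:vw\in E\}$. Then*
$$
S(Q)\ge Q(E)(J-J')-2,
$$
*and every generator with $M$ qubits has error at least $Q(E)-2\cdot2^{(M+J'-J)/2}$.*

*Proof.* Conditioned on $E$, the mutual information is at least $J+\log Q(E)-J'$. Conditioning on one bit changes mutual information by at most one, so Lemma S1(a) gives the first claim.

A generator has output distribution $\tilde Q(vw)=\operatorname{tr}(\sigma_v\Pi_w)$, where $\operatorname{tr}\sigma_v=\tilde Q(v)$ and $(\Pi_w)$ is a measurement on its memory. Thus $\tilde Q(vw)\le\tilde Q(v)\operatorname{tr}\Pi_w$ and $\sum_w\operatorname{tr}\Pi_w=2^M$. At most $1/\theta$ values of $\kappa$ have $\tilde Q$-probability above $\theta$. Remove them from $E$ to obtain $E'$. Then $Q(E')\ge Q(E)-2^{-J}/\theta$, while $\tilde Q(E')\le2^{M+J'}\theta$. Optimizing $\theta$ proves the second claim. ∎

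## Appendix C: The logarithmic law

### 1. Rounding the memory state

Call a word $x$ *$K$-stable* if $P(x_{0:i})P(x_{i:j})\le K\,P(x_{0:j})$ for all $0\le i\le j\le L$.

**Lemma S3 (Stability implies tameness).** *Suppose $p_{\rm rare}\ge2^{-CL}$. Suppose also that, for every $0<\epsilon<1/2$, a sample of $P_{\mathcal R}$ is $K$-stable with probability at least $1-\epsilon$, where $K=(L/\epsilon)^C$. Then $u$ is tame.*

*Proof.* Put $\eta=\epsilon\lambda/(16DLK)$ and $\vartheta=\epsilon2^{-CL}|\mathcal X|^{-L}$. The automaton stores Hermitian matrices $\sigma^\pm$, initially both equal to $\rho$. On reading the $j$th letter $a$, it does the following.

1. Compute $Y_j^\pm=\mathcal E_a(\sigma^\pm)$. Reject unless $\vartheta\le\operatorname{tr}Y_j^+\le(1+\epsilon)\operatorname{tr}Y_j^-$.
2. Let $s_j$ be the power of two with $s_j\le\operatorname{tr}Y_j^+<2s_j$.
3. Round the real and imaginary parts of the entries of $Y_j^\pm$ to multiples of $\eta s_j$, keeping them Hermitian. Add $\pm D\eta s_jI$ to obtain the new $\sigma^\pm$.

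The last step ensures $0\preceq\pm(\sigma^\pm-Y_j^\pm)\preceq2D\eta s_jI$. By positivity of the maps,
$$
Y_j^-\preceq\mathcal E_{x_{0:j}}(\rho)\preceq Y_j^+ .
$$
If step $j$ passes, then $\vartheta/2\le s_j\le2P(x_{0:j})$. Moreover, $Y_j^+$ and $Y_j^+-Y_j^-$ are positive with trace below $2s_j$. There are thus $O(\log(1/\vartheta))(C/\eta)^{2D^2}$ states, which is polynomial in $L/\epsilon$.

Set $\hat P(x)=\operatorname{tr}Y_L^-$ if no step rejects and this number is at most $\Delta$. Otherwise set $\hat P(x)=0$. Then $\hat P\le P$, and $\hat P$ vanishes where $P>(1+\epsilon)\Delta$. Its total weight is at most $(1+\zeta_\epsilon)p_{\rm rare}$.

Now let $x$ be rare and $K$-stable, with $P(x)\ge\vartheta$. If the steps before $j$ pass, then $I\preceq\rho/\lambda$ gives
$$
\operatorname{tr}(Y_j^+-Y_j^-)\le\sum_{1\le i<j}4D\eta s_i\operatorname{tr}\mathcal E_{x_{i:j}}(I)\le\frac{8D\eta}{\lambda}\sum_{1\le i<j}P(x_{0:i})P(x_{i:j})\le\frac\epsilon2P(x_{0:j}).
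$$
So step $j$ also passes, and $\hat P(x)\ge P(x)/(1+\epsilon)$. These words have $P_{\mathcal R}$-probability at least $1-2\epsilon$. The error is therefore at most
$$
1-\frac{1-2\epsilon}{(1+\epsilon)(1+\zeta_\epsilon)}\le\zeta_\epsilon+3\epsilon .\qquad∎
$$

### 2. The rare mass at positive temperature

We first recall the quasi-multiplicativity of matrix products [8]. Choose $\tau\ge1$ such that $\mathcal E^\tau(\sigma)\succeq\frac12\operatorname{tr}(\sigma)\rho$ for all $\sigma\succeq0$. For words $v,w$, let $v*w$ be a most probable word of the form $vbw$ with $|b|=\tau$. With $c_1=\frac12|\mathcal X|^{-\tau}$,
$$
c_1P(v)P(w)\le P(v*w)\le P(v)P(w)/\lambda . \tag{C1}
$$
Write $Z_n=Z_n(\beta)=\sum_{|x|=n}P(x)^\beta$. Equations (A1) and (C1), together with $Z_{n+\tau}\le|\mathcal X|^\tau Z_n$, give
$$
Z_mZ_n/C\le Z_{m+n}\le CZ_mZ_n \tag{C2}
$$
uniformly for $0<\beta\le1$. In particular, $\phi$ exists and is convex on this interval.

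**Lemma S4 (The Chernoff bound is polynomially tight).** *For $u<u_*$, there is $\beta_0>0$ such that, for every large $L$, some $\beta\in[\beta_0,1]$ satisfies*
$$
p_{\rm rare}\ge L^{-C}\Delta^{1-\beta}Z_L(\beta).
$$

*Proof.* Let $\mu_\beta(x)=P(x)^\beta/Z_L(\beta)$. Since $u<u_*$, there are $0<\beta_0<\beta_1\le1$ with $\phi(\beta_0)-\phi(\beta_1)>u(\beta_1-\beta_0)$. Then
$$
\mu_{\beta_0}(P>\Delta)\le\Delta^{\beta_0-\beta_1}Z_L(\beta_1)/Z_L(\beta_0)\to0 .
$$
If $p_{\rm rare}\ge1/2$, take $\beta=1$. Otherwise, continuity gives $\beta\in[\beta_0,1]$ for which $\mu=\mu_\beta$ satisfies $\mu(\mathcal R)=1/2$.

By (A1) and (C2), a prefix or suffix $v$ has $\mu$-probability at most $CP(v)^\beta/Z_{|v|}$. Call $y$ *smooth* if $P(y_{0:j+1})\ge\theta P(y_{0:j})$ for every $j$. The prefix bound shows that non-smooth words have $\mu$-probability at most $CL\theta^{\beta_0}$. Choose $\theta=L^{-C}$ to make this at most $1/4$.

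Draw $x,y$ independently from $\mu$, and define
$$
x^{(j)}=y_{0:j}*x_{j+\tau:L}\quad(0\le j\le L-\tau),\qquad x^{(L-\tau+1)}=y .
$$
The prefix and suffix bounds, with (C1) and (C2), show that the law of each $x^{(j)}$ is at most $C\mu$ pointwise.

With probability at least $1/8$, the word $x$ is not rare and $y$ is rare and smooth. On this event, $P(x^{(0)})\ge P(x)>\Delta$. For $j<L-\tau$,
$$
P(x^{(j+1)})\ge c_1\theta\,P(y_{0:j})P(x_{j+\tau:L})\ge c_1\lambda\theta\,P(x^{(j)}).
$$
At the last step, $P(y)\ge\theta^\tau P(y_{0:L-\tau})\ge\theta^\tau P(x^{(L-\tau)})$. The first word of the sequence with probability at most $\Delta$ therefore lies in
$$
G=\{x':c_1\lambda\theta^\tau\Delta<P(x')\le\Delta\}.
$$
A union bound gives $\mu(G)\ge1/(CL)$. Hence $p_{\rm rare}\ge P(G)\ge c_1\lambda\theta^\tau\Delta^{1-\beta}Z_L\,\mu(G)$, as required. ∎

### 3. Proof of Result 1

**Theorem S1.** *Every $u<u_*$ is tame. For a classical source, every $u$ is tame.*

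*Proof.* Take $\beta$ from Lemma S4. Since $Z_L\ge1$, we have $p_{\rm rare}\ge2^{-CL}$. If $x$ violates $K$-stability at $(i,j)$, then (A1) gives
$$
P(x)\le(\lambda K)^{-1}P(x_{0:i})P(x_{i:j})P(x_{j:L}).
$$
Every rare word satisfies $P(x)\le\Delta^{1-\beta}P(x)^\beta$. Summing over words and pairs, and using (C2), the unstable rare words have mass at most
$$
CL^2K^{-\beta_0}\Delta^{1-\beta}Z_L\le L^CK^{-\beta_0}p_{\rm rare}.
$$
Lemma S3 now applies.

For a classical source, track the diagonal of $\mathcal E_{x_{0:j}}(\rho)$. After each step, round every nonzero entry down to a power of $(1+\epsilon)^{1/L}$. Nonzero entries are at least $2^{-CL}$. This bounds $p_{\rm rare}$ from below and leaves $(CL^2/\epsilon)^D$ states. All coefficients are nonnegative, so the final sum lies between $P(x)/(1+\epsilon)$ and $P(x)$. Use this sum as the weight when it is at most $\Delta$, and bound the error as in Lemma S3. ∎

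The following lemma completes Result 1.

**Lemma S5 (Removing the ambiguous region).** *For almost every tame $u$, a generator with $O(\log L)$ bits has error $O(1/L)$, and $S(P_{\mathcal R})=O(\log L)$.*

*Proof.* The function $\Gamma_L(u)=\min\{-\log p_{\rm rare},L^2\}$ is nondecreasing in $u$ and takes values in $[0,L^2]$. Put $\epsilon=L^{-4}$ and $s=L^{-1}\log(1+\epsilon)\le2L^{-5}$. The difference $\Gamma_L(u)-\Gamma_L(u-s)$ has integral at most $2L^{-3}$. It therefore exceeds $1/L$ on a set of measure at most $2L^{-2}$. For tame $u$ and large $L$, this difference equals $\log(1+\zeta_\epsilon)$. By the Borel–Cantelli lemma, $\zeta_\epsilon=O(1/L)$ for almost every tame $u$. Apply Lemma S1(b). ∎

## Appendix D: Sources with idle steps

Both examples have an idle symbol $\circ$. Let $y=y(x)$ be the word obtained by deleting it. Write $n=|y|=n_1+n_2$, where $n_1,n_2$ count the letters of $y$ in the two halves of $x$. In both examples,
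$$
P(x)=q^{L-n}c^nF(y),\qquad q>c,\quad F>0 .
$$
For a constant $\gamma>0$ and $t\ge-1$, define
$$
\Lambda=q^{-t}+\gamma c^{-t},\qquad f=\gamma c^{-t}/\Lambda,\qquad u(t)=-(1-f)\log q-f\log c=\frac{d\log\Lambda}{dt}.
$$
The function $u(t)$ increases continuously to $\log(1/c)$. At the rate $u(t)$, we have $P(x)/\Delta=(c/q)^{n-fL}F(y)$. Introduce the weights
$$
\nu(x)=\Lambda^{-L}P(x)^{-t}=(1-f)^{L-n}f^n\cdot\gamma^{-n}F(y)^{-t}. \tag{D1}
$$
The first factor is the probability of the pattern of non-idle positions under independent Bernoulli$(f)$ trials.

**Lemma S6 (Comparison).** *Let $u=u(t)$, and let $G$ be a nonempty set of words with $\Delta/C\le P(x)\le\Delta$. Then every set $E$ satisfies $P_{\mathcal R}(E)\le C^{1+t}\nu(E)/\nu(G)$.*

*Proof.* Use $P=\Lambda^L\nu P^{1+t}$ to bound $P(E\cap\mathcal R)$ from above and $p_{\rm rare}\ge P(G)$ from below. ∎

## Appendix E: Phase transition of the monitored qubit

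The average channel of (1) is unital and strictly contracts the Bloch ball. It is therefore primitive, with $\rho=I/2$. Appendix D applies with
$$
q=\tfrac12,\qquad c=\tfrac9{328},\qquad F=F(g)=\tfrac12\operatorname{tr}(g^{T}g),\qquad g=B_{y_{n-1}}\cdots B_{y_0}.
$$
Since $\det g=1$, we have $\max\{1,\|g\|^2/2\}\le F(g)\le\|g\|^2$. We take $\gamma=2\sqrt3$.

### 1. The free group and the critical rate

A word is *reduced* if no letter $a$ is adjacent to $\bar a$. The next lemma is the usual ping-pong argument.

**Lemma S7 (Reduced products).** *The product $g$ of a reduced word of length $r$ satisfies $(3/2)^r\le\|g\|\le3^r$. If reduced words with products $g',g''$ concatenate without cancellation, then $\|g''g'\|\ge\|g''\|\|g'\|/4$.*

*Proof.* Let $\mathcal C_a$ be the set of lines in $\mathbb R^2$ within $15^\circ$ of $|a\rangle$. For $b\ne\bar a$, every line of $\mathcal C_b$ is within $60^\circ$ of $|a\rangle$. Thus $B_a$ stretches it by at least $3/2$. It also maps it into $\mathcal C_a$, because $\tan60^\circ/9<\tan15^\circ$. Induction gives the first claim.

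Suppose that a nonempty reduced word starts with $a$. Then $g^Tg$ is the product of a reduced word that starts and ends with $a$, so it preserves $\mathcal C_a$. Iterating it shows that the top right singular vector of $g$ lies in $\mathcal C_a$. Likewise, the top left singular vector lies in the cone of the last letter. For $b\ne\bar a$, lines of $\mathcal C_a$ and $\mathcal C_b$ meet at an angle of at most $75^\circ$. Since $\cos75^\circ>1/4$, the second claim follows. ∎

Hence $B_0$ and $B_+$ generate a free group, and the partial products of $y$ walk on its four-regular Cayley tree. Write $|g|$ for the reduced length.

For $t\ge0$, let $a_r(t)=\sum_{|g|=r}\|g\|^{-2t}$. Rotation by $45^\circ$ permutes the four letters cyclically, so each first letter contributes equally. Submultiplicativity of the norm then gives $a_{r+s}\ge\frac34a_ra_s$. By Fekete's lemma, $\Phi(t)=\lim_r r^{-1}\log a_r(t)$ exists. We have $\Phi(0)=\log3$, and Lemma S7 places all slopes of $\Phi$ between $-2\log3$ and $-2\log\frac32$. Define
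$$
\Phi(t_c)=\tfrac12\log3,\qquad u_c=u(t_c).
$$
The slope bounds give $1/4\le t_c\le0.68$, and hence $4.6<u_c<5.1$.

### 2. Counting walks

Let $N_n(r)$ count the words of length $n$ whose product is a given element of length $r$. Here $0\le r\le n$ and $k=(n-r)/2$ is an integer. Put $b_n(r)=\gamma^{-n}3^{r/2}N_n(r)=2^{-n}3^{-k}N_n(r)$. We need the following standard estimates for walks on a tree.

**Lemma S8 (Walk counts).** *For $n\ge1$,*
$$
\frac1{n+1}\binom nk3^k\le N_n(r)\le\binom nk3^k, \tag{E1}
$$
*and $b_n(r)\le C(r+1)n^{-3/2}e^{-r^2/8n}$. Moreover, $b_n(r)\sim C_0\,r\,n^{-3/2}e^{-r^2/2n}$ for a constant $C_0>0$, uniformly for $r/\sqrt n$ in compact subsets of $(0,\infty)$.*

*Proof.* The counts obey $N_{n+1}(r)=N_n(r-1)+3N_n(r+1)$ for $r\ge1$, and $N_{n+1}(0)=4N_n(1)$. Pascal's rule verifies the solution
$$
N_n(r)=\sum_{i=0}^k\left[\binom ni-\binom n{i-1}\right]3^i .
$$
The last term gives the lower bound in (E1), and telescoping gives the upper bound. If $\Sigma_m$ is a sum of $m$ independent uniform signs, the same formula reads
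$$
b_n(r)=\sum_{l\ge0}3^{-l}\,\frac{2(r+2l+1)}{n+1}\Pr[\Sigma_{n+1}=r+2l+1].
$$
The remaining claims follow from $\Pr[\Sigma_m=s]\le Cm^{-1/2}e^{-s^2/4m}$ and the local de Moivre–Laplace theorem. ∎

The probability $P(x)$ depends only on $n$ and $g$. Under $P_{\mathcal R}$, given $g$ and the idle pattern, $y$ is therefore a uniformly random $n$-step walk from $I$ to $g$.

### 3. Above the critical rate

**Theorem S2.** *The claims of Result 2 hold for $u_c<u<u_{\max}$.*

*Proof.* Write $u=u(t)$ with $t>t_c$. The parameter $f$ of Appendix D is then the one in Result 2.

*Step 1: the record cancels.* Let $G$ consist of the words with $g=I$ and with $n$ equal to the least even integer at least $fL$. Lemma S6 applies to $G$, and (D1) and (E1) give $\nu(G)\ge L^{-2}/C$. Since $b_n\le1$ and $t>t_c$, there is $\delta_0>0$ such that, for every $n$,
$$
\sum_{y:\,|y|=n,\ |g|=r}\gamma^{-n}F(g)^{-t}\le2^t3^{-r/2}a_r(t)\le C2^{-\delta_0r}.
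$$
For a large constant $C_1$, Lemma S6 and binomial concentration show that
$$
E_0=\{|g|\le C_1\log L,\ \ |n_i-fL/2|\le L^{2/3}\text{ for }i=1,2\}
$$
has $P_{\mathcal R}$-probability $1-O(L^{-2})$. In particular, $H(g)=O(\log L)$.

*Step 2: the midpoint.* Condition on a pattern and a product $g$ in $E_0$, and put $r=|g|$. Write $g=g_2g_1$ for the products of the two halves. Suppose that the vertex of the geodesic $[I,g]$ nearest to $g_1$ is at distance $s$ from $I$ and at distance $h$ from $g_1$.

For fixed $s$ and $h\ge1$, there are $d_s3^{h-1}$ such vertices $g_1$, where $d_s\in\{2,3,4\}$. Each has weight
$$
N_{n_1}(s+h)N_{n_2}(r-s+h)=\gamma^n3^{-r/2-h}\,b_{n_1}(s+h)\,b_{n_2}(r-s+h).
$$
Given $s$, the law of $h$ on its parity class is thus proportional to $b_{n_1}(s+h)b_{n_2}(r-s+h)$, apart from a bounded factor at $h=0$. Lemma S8 and dominated convergence show that $h/\sqrt{fL}$ converges in law to the density proportional to $z^2e^{-2z^2}$ on $z>0$. Its mean converges to the mean of that density, $\sqrt{2/\pi}$. Both limits are uniform in the conditioning.

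*Step 3: the entropy.* Given the pattern, $g$, $s$ and $h$, the vertex $g_1$ is uniform on at least $3^{h-1}$ elements. Also, the sphere of radius $m$ has at most $4\cdot3^m$ elements. Hence
$$
(\mathbb Eh-1)\log3\le H(g_1)\le\mathbb E|g_1|\log3+O(\log L),
$$
where $\mathbb E|g_1|=\mathbb Eh+O(\log L)$. Lemma S1(a) gives
$$
H(g_1)-H(g)\le I(g_1:g_2)\le S(P_{\mathcal R})\le H(g_1,n_1).
$$
Thus $S(P_{\mathcal R})=\mathbb Eh\log3+O(\log L)$, which proves the entropy formula.

*Step 4: the memory.* Apply Lemma S2 with $\kappa=g_1$ and $E=E_0\cap\{h\ge\delta\sqrt L\}$. We may take $J=(\delta\sqrt L-1)\log3$. We may also take $J'=O(\log L)$, because $g_1=g_2^{-1}g$. By Step 2, $\lim_{\delta\to0}\lim_L P_{\mathcal R}(E)=1$. The error therefore tends to one whenever $M=o(\sqrt L)$.

For the upper bound, (E1) gives $b_i(m)\le e^{-m^2/2L}$ for $i\le L$. On $E_0$, it also gives $b_n(r)\ge L^{-2}$. The conditional probability that the walk is at distance $m$ from $I$ after $i$ steps is thus at most
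$$
4\cdot3^m\,N_i(m)\max_{m'\ge m-r}\frac{N_{n-i}(m')}{N_n(r)}\le4\cdot3^rL^2e^{-m^2/2L}.
$$
So the walk stays within distance $C\sqrt{L\log L}$ of $I$, except with probability $O(1/L)$. On such words, an automaton that stores the reduced word and the count $n$ computes $P(x)$ exactly. ∎

### 4. Below the critical rate

**Theorem S3.** *Every $u<u_c$ is tame.*

*Proof.* All words have probability at least $c^L$. Thus $p_{\rm rare}\ge c^L$ and $u_*\ge\phi(0^+)-\phi(1)=\log5$. Since $u(-1)<2$, Theorem S1 allows us to assume $u=u(t)$ with $-1\le t<t_c$.

*Step 1: the product is long.* There is $\delta_1>0$ such that, for large $r$,
$$
3^{-r/2}\sum_{|g|=r}F(g)^{-t}\ge2^{\delta_1r}.
$$
For $t\ge0$, this follows from $t<t_c$. For $t<0$, it follows from $F\ge1$.

Take $r=\lfloor\theta L\rfloor$ with $\theta>0$ small. For each $g$ of length $r$, let $n(g)$ be the least integer of the parity of $r$ with $(c/q)^{n-fL}F(g)\le1$. Then $fL\le n(g)\le fL+C\theta L+2$. Let $G$ consist of the words with such a product $g$ and with $n=n(g)$. Lemma S6 applies to $G$. By (D1), (E1) and Stirling's formula,
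$$
\nu(G)\ge L^{-C}2^{\delta_1\theta L-C\theta^2L},
$$
with $C$ independent of $\theta$. Fix $\theta$ so that this grows exponentially. On the other hand, $\nu(|g|\le\delta L)\le C2^{C\delta L}$. For sufficiently small $\delta>0$, it follows that $P_{\mathcal R}(|g|\le\delta L)\le2^{-\delta L}$.

*Step 2: cancellations are short.* Condition on the pattern and on $g$, with $r=|g|>\delta L$. By (E1), a given block of $2m$ consecutive letters of $y$ has product $I$ with probability
$$
\frac{N_{2m}(0)N_{n-2m}(r)}{N_n(r)}\le(n+1)\frac{\binom{2m}m\binom{n-2m}{k-m}}{\binom nk}\le(n+1)e^{-m\delta^2}.
$$
The last step is Hoeffding's inequality for sampling without replacement [16], since $k/n\le(1-\delta)/2$. Except with probability $\epsilon/2$, every such block therefore has $m\le m_0=O(\log(L/\epsilon))$.

Let $g',g''$ be the products of $x_{0:i}$ and $x_{i:j}$, and suppose that $h$ letters of each cancel in $g''g'$. Then $g'$ is at distance $h$ from the geodesic $[I,g''g']$. The walk visits the nearest vertex of this geodesic on its way to $g'$, and again on its way to $g''g'$. This gives a closed block of length at least $2h$, so $h\le m_0$.

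Lemma S7 gives $\|g'\|\|g''\|\le4\cdot9^h\|g''g'\|$. Hence $x$ is $K$-stable with $K=32\cdot81^{m_0}=(L/\epsilon)^{O(1)}$. This verifies the hypothesis of Lemma S3 when $\epsilon\ge2^{1-\delta L}$. For smaller $\epsilon$, it suffices that every word is $9^L$-stable, since then $9^L=\epsilon^{-O(1)}$. ∎

Together with Lemma S5, this proves Result 2.

## Appendix F: A source with a volume-law tail

### 1. Construction

For a binary word $b$, let $\operatorname{val}(b)=\sum_ib_i2^i$, let $b^R$ be its reversal, and put $\ell=|b|+1$. Define
$$
\psi(b)=\ell+4^{|b|}\bigl(\operatorname{val}(b)-\operatorname{val}(b^R)\bigr).
$$
A palindrome has $\psi(b)=\ell$. Any other word has $\ell\ge3$ and $|\psi(b)|\ge4^{\ell-1}-\ell\ge2^{\ell-1}\ell$. Every word has $|\psi(b)|\le2\cdot8^{|b|}$.

Fix an integer $d\ge1$ and put $z=2^{-8d}$. Then $\mathcal N=\sum_bz^{|b|}\psi(b)^{2d}\le2\cdot4^d$. Consider the process that emits independent blocks, separated by a symbol $\#$, with law
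$$
\pi(b)=z^{|b|}\psi(b)^{2d}/\mathcal N=R\,z^\ell\psi(b)^{2d},\qquad R=\frac1{z\mathcal N}\ge2^{5d}.
$$

**Lemma S9 (Realization).** *This process has a pure source of dimension at most $6^d$.*

*Proof.* For each binary word $v$, define $\xi_v\in\ell^2(\{0,1\}^*)$ by $\xi_v(b)=z^{|b|/2}\psi(vb)^d$. As a function of $b$, the quantity $\psi(vb)$ lies in the span of
$$
1,\quad|b|,\quad4^{|b|},\quad8^{|b|},\quad4^{|b|}\operatorname{val}(b),\quad4^{|b|}\operatorname{val}(b^R).
$$
The span $\mathcal H$ of the $\xi_v$ therefore has dimension at most $6^d$. With $\varnothing$ the empty word, define on $\mathcal H$
$$
(A_a\xi)(b)=\xi(ab)\quad(a=0,1),\qquad A_\#\xi=\xi(\varnothing)\,\xi_\varnothing/\sqrt{\mathcal N}.
$$
Then $A_a\xi_v=\sqrt z\,\xi_{va}$, and the three squared output norms sum to $\|\xi\|^2$. After each $\#$, the word $b\#$ has probability $\pi(b)$.

By finite dimension, there is $m$ such that every nonzero $\xi\in\mathcal H$ is nonzero at some word $b$ with $|b|<m$, and the $\xi_v$ with $|v|<m$ span $\mathcal H$. The word $b\#\cdots\#v$ of length $2m$ maps $\xi$ to a nonzero multiple of $\xi_v$. Thus $\mathcal E^{2m}$ maps every state to a positive definite one, which is equivalent to primitivity [17]. ∎

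Let $Q$ be the stationary law of this source. Now idle at each step with probability $q=2z/(1+2z)$, which preserves purity and primitivity. Appendix D applies with $c=q/2$ and $F(y)=z^{-n}Q(y)$. We take $\gamma=\sqrt2$, so that
$$
f=\frac{2^{t+1/2}}{1+2^{t+1/2}},\qquad u(t)=\log(1/q)+f .
$$

### 2. Proof of Result 3

**Theorem S4.** *For $t>3/(2d)$, the rate $u(t)$ has inverse temperature $-t$, and the entropy and memory claims of Result 3 hold at this rate.*

*Proof.* Put $\omega=dt>3/2$.

*Step 1: block weights.* Write $y=b_0\#b_1\#\cdots\#b_j$, where now each $b_i$ is a block, so that $\sum_i\ell_i=n+1$. Since $Q(y)\ge Q(\#y\#)=Q(\#)\prod_i\pi(b_i)$,
$$
F(y)\ge\frac1C\prod_iR\,\psi(b_i)^{2d}\ge\frac1C . \tag{F1}
$$
Let $m_\ell=\gamma^{-\ell}\sum_{|b|=\ell-1}(R\psi(b)^{2d})^{-t}$. There are at most $2^{\ell/2}$ palindromes of length $\ell-1$, and they contribute at most $R^{-t}\ell^{-2\omega}$. The other words contribute at most $R^{-t}\ell^{-2\omega}2^{-\ell}$. As $R^{-t}\le2^{-7}$, we obtain
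$$
m_\ell\le\ell^{-2\omega},\qquad\sum_\ell\ell\,m_\ell\le\tfrac12 .
$$
By (F1), the weights $\gamma^{-n}F(y)^{-t}$ of all words of length $n$ sum to at most $C$.

*Step 2: one block dominates.* Call $y$ *good* if some block is a palindrome with $\ell_i\ge n+1-n^{2/3}$. If $y$ is not good, there are two cases.

In the first case, the blocks other than a longest one have $\sum\ell_i>n^{2/3}$. The longest block has $\ell\ge n/(j+1)$, and its length is determined by the others. Insert the factor $n^{-2/3}\sum\ell_i\ge1$ and sum over the other lengths. The total weight is at most
$$
Cn^{-2\omega-2/3}\sum_j(j+1)^{2\omega+2}2^{-j}\le Cn^{-2\omega-2/3}.
$$
In the second case, the longest block has $\ell\ge n+1-n^{2/3}$ and is not a palindrome. These words have exponentially small total weight.

*Step 3: conditioning on rarity.* For $y=\#b\#$ with $b$ a palindrome, $F(y)=C_2(n-1)^{2d}$ for a constant $C_2>0$. Choose the least $n\ge fL$ for which $2^{fL-n}F(y)\le1$. Then $n=fL+O(\log L)$, and the set $G$ of corresponding words has $\Delta/2\le P\le\Delta$. There are at least $\gamma^n/2$ choices of $b$, so $\nu(G)\ge L^{-2\omega-1/2}/C$. By Lemma S6, Step 2 and binomial concentration, the event
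$$
E=\{y\text{ is good},\ \ |n_i-fL/2|\le L^{2/3}\text{ for }i=1,2\}
$$
has $P_{\mathcal R}$-probability $1-O(L^{-1/6})$.

*Step 4: entropy and memory.* Take $\kappa(v)=y(v)$. On $E$, fix $n_1$, $n_2$ and the endpoints of the long palindrome, for which there are polynomially many choices. All but $O(L^{2/3})$ letters of either $y(v)$ or $y(w)$ are then mirror images of letters of the other. Each of these two words thus determines the other up to $2^{O(L^{2/3})}$ possibilities.

By (D1) and (F1), each value of $y$ has $\nu$-weight at most $C2^{-n/2}$. Lemma S6 now shows that Lemma S2 applies with
$$
J=fL/2-O(L^{2/3}),\qquad J'=O(L^{2/3}).
$$
This proves both lower bounds. Conversely, $P_{\mathcal R}(w|v)$ depends only on $y(v)$, which takes at most $2^{fL/2+O(L^{2/3})}$ values on $E$. Lemma S1(a) gives the matching upper bound on the entropy.

Finally, $L^{-C}\le\sum_x\nu(x)\le C$ by Steps 1 and 3. Hence $\phi(-t)=\log\Lambda$ for all $t>3/(2d)$, and $-\phi'(-t)=u(t)$. ∎

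Given $\beta<0$, choose $d>3/(2|\beta|)$ to obtain Result 3. For $\beta<-3/2$, we may take $d=1$, so the memory has dimension at most six.

## Appendix G: Related works

The rare-event state and the ambiguity parameter are from Ref. [1], which studies black-box query complexity. The closest work on memory is the $\beta$-map of Refs. [5, 6]. It starts from a finite classical unifilar model and produces a model whose typical words have a prescribed rate. It does not aim to reproduce $P_{\mathcal R}$ in total variation distance. Result 1 meets that stronger requirement and also covers non-unifilar and quantum sources.

For matrix products, quasi-multiplicativity underlies Feng's theory at positive temperature [8]. Mohammadpour and Quas [9] establish a freezing transition of the free energy at negative temperature, and discuss an earlier example of Rush. Liu *et al.* [10] find that nearly balanced measurement records control high moments of purification. These works concern exponential rates and equilibrium measures. Our results concern the correlations within the conditioned record.

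Square-root entanglement from nested matching is known for the ground states of Movassagh and Shor [11] and Caha and Nagaj [12]. Our midpoint calculation follows the same excursion picture. What is new here is that a probability threshold on a one-qubit process selects such states beyond a sharp critical rate.

The volume-law construction combines two established ideas: detecting palindromes by interference in a finite quantum memory [13], and the formation of one giant block in a renewal model with summable weights [14].
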